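# Decision-Principles to Delimit Reasoning by Analogy and to Extend Carnap's Updating Method to Common Causes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper examines which judgments of similarity can be respected when probabilities are updated. Carnap's principle of analogy requires that an observation support a prediction more as the two are more similar. First, we show that this principle is incompatible with exchangeability. Seven categories on a line suffice for a contradiction, and so do seven binary attributes. No parametric form, symmetry, or convergence to frequencies is assumed. Next, we determine which analogies can be retained. Under two preference conditions that Carnap's method satisfies, a set of analogical judgments can be respected exchangeably if and only if it can be explained by common causes. An explicit conjugate prior then respects them all. If the judgments are complete, the causes form a hierarchy. Finally, the impossibility is extended to nonadditive decision weights.

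## 1 INTRODUCTION

Wakker (2002) gave a decision foundation for Carnap's updating method. Its characteristic condition, disjoint causality, says that all other diseases are equally indicative of a given disease. Wakker pointed out that the condition fails when diseases have common causes. This paper asks what can take its place. If an expert tells us which diseases are more indicative of which, is there an exchangeable updating method that agrees with the expert whatever the data?

Section 2 reviews earlier work on analogy. Section 3 shows that no such method exists if the expert follows distance on a scale, or counts differing attributes. Section 4 characterizes the judgments that can be respected when analogies are nonnegative and of bounded force. Common causes are not assumed there, but are derived from preferences. Theorems 3.1 and 4.1 are the main results. Section 5 discusses nonadditive weights, finite horizons, and open questions. Proofs are in the Appendices.

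## 2 INDUCTION AND ANALOGY

In the method of Johnson and Carnap (Carnap 1952, Zabell 1982), the probability of a category depends on the data only through its own frequency and the sample size. Similarity has no influence. Carnap (1980) considered this a defect and proposed that influence should decrease with distance. The problem has since been to reconcile this proposal with exchangeability.

Some authors gave up exchangeability, or weakened it (Niiniluoto 1981, criticized by Spohn 1981; Huttegger 2019). Others studied particular exchangeable families. Di Maio (1995) worked out a suggestion of Carnap's. Skyrms (1993) mixed Dirichlet priors for categories on a circle. Festa (1997) showed that Skyrms's method violates the best known principles of analogy, and constructed mixtures that satisfy a different principle. Maher (2001) found that models which work for two attributes fail for three.

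Closest to our negative result is Hill & Paris (2013). For binary attributes, and under symmetry assumptions, they found their analogy principle to be unsatisfiable beyond two attributes. Their principle must hold conditional on every consistent quantifier-free sentence, including disjunctions. We require it only for ordinary data, where the category of each past case is known. This weaker principle can be satisfied for three attributes (Observation 3.2). To our knowledge it had not been decided whether it can be satisfied in general, and no characterization of the attainable analogies was available.

## 3 ANALOGY VERSUS EXCHANGEABILITY

We use the framework of Wakker (2002), with no bound on the number of observations. Each patient has one disease from a finite set $D$. Evidence $E$ lists the diseases of past patients, and $(E,j)$ adds a patient with disease $j$. The treatment $(i{:}x)$ yields \$$x$ if the next patient has disease $i$, and nothing otherwise.

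We assume throughout that each preference relation $\succcurlyeq^E$ maximizes expected utility with probabilities $p_i^E>0$. Utility $U$ is continuous, strictly increasing, and independent of $E$, with $U(0)=0$ and $U(1)=1$. Wakker gives preference conditions for these assumptions.

*Exchangeability* requires that $\succcurlyeq^E$ not depend on the order of the observations in $E$, and that

$$(j{:}1)\sim^{(E,i)}x,\quad (i{:}x)\sim^E y,\quad (i{:}1)\sim^{(E,j)}x',\quad (j{:}x')\sim^E y'$$

imply $y=y'$. We can then write $p_i(n)$ for $p_i^E$, where $n$ is the vector of counts and $N$ is their sum. With $e_j$ the $j$th unit vector, the second requirement says that the *relevance*

$$H_{ij}(n)=\log p_i(n+e_j)-\log p_i(n) \tag{3.1}$$

is symmetric in $i$ and $j$. By de Finetti's (1937) theorem, exchangeability holds if and only if there is a prior $\mu$ on the probability vectors $\theta$ such that

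$$p_i(n)=\frac{M(n+e_i)}{M(n)},\qquad M(n)=\int\prod_l\theta_l^{n_l}\,d\mu. \tag{3.2}$$

A *judgment* is a triple $(i;j,k)$ of distinct diseases, read as "$j$ is more indicative of $i$ than $k$ is." Preferences *respect* it if, for all $E$,

$$(i{:}1)\sim^{(E,k)}x\ \Rightarrow\ (i{:}1)\succ^{(E,j)}x. \tag{3.3}$$

This means that $H_{ij}>H_{ik}$ everywhere. Disjoint causality has $\sim$ instead of $\succ$ in (3.3), for all triples.

Let $\delta$ be a distance on $D$. The *principle of analogy* requires that $(i;j,k)$ be respected whenever $\delta(i,j)<\delta(i,k)$. The principle is ordinal. It allows the effects of similarity to be arbitrarily small, and to fade arbitrarily fast as data accumulate.

*Reichenbach's axiom* requires that $p_i(n)-n_i/N\to0$ as $N\to\infty$, uniformly in $n$. It is assumed only in the last sentence of the following theorem.

THEOREM 3.1. No preferences satisfy both exchangeability and the principle of analogy in either of the following cases.

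(a) $D$ contains seven diseases that can be labeled $0,3,5,6,8,11,15$ so that, among them, $|x-y|<|x-z|$ implies $\delta(x,y)<\delta(x,z)$.

(b) $D=\{0,1\}^q$ with $q\ge7$, and $\delta$ counts the attributes on which two diseases differ.

Under Reichenbach's axiom, $q\geq5$ suffices in (b). □

Case (a) covers every scale with at least 16 equally spaced grades, and every circle with at least 30. Because it involves only strict inequalities, it also covers every sufficiently fine discretization of a region of Euclidean space. If the pairs of diseases are ranked at random, then (a) holds with probability tending to one as $D$ grows, because disjoint sets of seven diseases provide independent trials.

The proof uses a second reading of (3.3). By the symmetry of $H$, the judgment $(i;j,k)$ says that each observation of $i$ raises the odds of $j$ against $k$. In case (a), observations of 5 raise the odds of 3 against 8, and observations of 6 lower them. The other judgments turn out to force these two opposite movements to have the same limit.

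Some richness is needed, and the failures found earlier for three attributes were not inevitable.

OBSERVATION 3.2. For $q=3$, exchangeability and the principle of analogy are satisfied by a prior that is invariant under all symmetries of the cube. □

## 4 COMMON CAUSES

We now turn to the analogies that can be retained. The judgments need not be complete and need not derive from a distance.

To set a zero level for analogy, we add to $D$ a category $0$ that is unrelated to all diseases, such as accidental injury. It is a *reference category* if, for all $E$ and all distinct $i,j\in D$,

$$(0{:}1)\sim^{(E,i)}x\ \Rightarrow\ (0{:}1)\sim^{(E,j)}x, \tag{4.1}$$

$$(i{:}1)\sim^{(E,0)}x\ \Rightarrow\ (i{:}1)\succcurlyeq^{(E,j)}x. \tag{4.2}$$

Eq. 4.1 retains disjoint causality for this one category. Eq. 4.2 excludes negative analogies: no disease counts more against $i$ than an unrelated observation does.

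The next condition is Archimedean. *Bounded analogy* holds if, for each $j\in D$ and each pair of counts $n_j,n_0$, there is an $x>0$ such that

$$(0{:}1)\succcurlyeq^E(j{:}x)\quad\text{for all $E$ with these two counts.} \tag{4.3}$$

Observations of other diseases alone cannot raise the odds of $j$ against $0$ beyond all bounds. Carnap's method satisfies (4.1)–(4.3), because there such observations leave the odds unchanged.

We identify a *cause* with the nonempty set of diseases that it can produce. A *causal structure* is a family of causes that contains $D$, and that contains $C\cup C'$ and $C\cap C'$ whenever it contains two intersecting sets $C,C'$. Each cause $C$ has *strengths* $w^C_j>0$ for $j\in C$. We set $w_j^C=0$ outside $C$.

Any two diseases $i,j$ then have a smallest common cause, $C(i,j)$. The structure *explains* the judgment $(i;j,k)$ if

$$C(i,j)\subsetneq C(i,k),\qquad\text{or}\qquad C(i,j)=C(i,k)=C\ \text{ and }\ w_j^C>w_k^C. \tag{4.4}$$

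That is, $i$ shares a more specific cause with $j$ than with $k$, or it shares the same cause with both and this cause acts more strongly on $j$.

THEOREM 4.1. Let $\mathcal J$ be any set of judgments on $D$. The following two statements are equivalent.

(i) Some causal structure explains all judgments in $\mathcal J$.

(ii) There are preferences for $D\cup\{0\}$ that respect all judgments in $\mathcal J$ and satisfy:

  (a) Exchangeability;

  (b) Category $0$ is a reference category;

  (c) Bounded analogy.

If (i) holds, then the preferences in (ii) can be generated by the prior with density proportional to

$$\prod_{l\in D\cup\{0\}}\theta_l^{\alpha-1}\ \prod_C\Big(\sum_l w_l^C\theta_l\Big)^{-\varepsilon_C},\qquad \varepsilon_C=\eta^{|C|}, \tag{4.5}$$

where first $\eta>0$ is taken small enough and then $\alpha$ large enough. □

The densities (4.5) belong to Dickey's (1983) extension of the Dirichlet family. They are conjugate, because updating only adds $n_l$ to the exponent of $\theta_l$. For nested or disjoint causes with unit strengths they are Dirichlet trees (Dennis 1991). The proof shows that they yield

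$$p_i(n)=\frac{\lambda\,\pi_i(n)+n_i}{\lambda+N}, \tag{4.6}$$

with a constant $\lambda>0$ and a positive probability vector $\pi(n)$. This is Carnap's formula, except that the data redistribute the $\lambda$ hypothetical observations. Reichenbach's axiom therefore holds. Further, each disease is more indicative of itself than any other disease is. The construction works equally well if category $0$ is omitted.

The strengths in (i) can be measured from the preferences in (ii). We can take $w^C_j$ to be the factor by which an unlimited run of observations of $i$ multiplies the prior odds of $j$ against $0$. This factor is the same for all $i$ with $C(i,j)=C$.

For complete judgments, (i) is easily verified. Call $\mathcal J$ *complete* if it ranks, for each $i$, all other diseases without ties. A *cluster* is a nonempty set in which each member ranks all other members above all nonmembers (Apresjan 1966). Two clusters are always nested or disjoint.

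COROLLARY 4.2. For complete $\mathcal J$, the statements of Theorem 4.1 are equivalent to the following one.

(iii) Each cluster $K$ has a linear ordering with this property: if $(i;j,k)\in\mathcal J$, and $K$ is the smallest cluster containing $\{i,j\}$ as well as the smallest containing $\{i,k\}$, then $j$ precedes $k$. □

For example, the distances between the points $0,1,3,4$ on a line satisfy (iii). Those between $0,2,3,5$ do not, because the two outer points disagree about the two inner ones.

## 5 NONADDITIVE WEIGHTS AND OTHER VARIATIONS

Empirically, decision weights are not additive. Suppose that $(i{:}x)$, for $x\geq 0$, is evaluated by $W_i(n)U(x)$ with arbitrary weights $0<W_i(n)\le1$. Suppose also that $W_i(n)-\omega(n_i/N)\to0$ uniformly as $N\to\infty$, for a continuous weighting function $\omega$ that is positive on $(0,1]$. The inverse-S functions discussed by Wakker (2002) qualify.

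Exchangeability again makes (3.1) symmetric, with $W$ for $p$, and the two conclusions of Lemma A.1 are immediate. The proof of Theorem 3.1(a,b) uses no other property of probabilities. Hence the impossibility extends to these weights.

It does matter that the number of observations is unbounded. Let

$$\theta=\frac{1}{|D|}(1,\dots,1)+\epsilon\sum_{i<j}\sigma_{ij}\sqrt{\delta(i,j)}\,(e_i-e_j),$$

with independent fair signs $\sigma_{ij}$. For fixed $n$ and $i\ne j$,

$$p_i(n+e_j)-p_i(n)=\frac{\operatorname{Cov}(\theta_i,\theta_j\mid n)}{p_j(n)}=-|D|\,\epsilon^2\delta(i,j)+O(\epsilon^3). \tag{5.1}$$

Thus any distance can be respected up to any sample size fixed in advance. In the cases of Theorem 3.1, every prior must eventually violate one of the judgments.

Two questions remain open. For binary attributes we have not settled $q=4,5,6$, nor $q=3,4$ under Reichenbach's axiom. We also have no characterization without conditions (b) and (c) of Theorem 4.1. These conditions are restrictive. For two attributes, independent Carnapian updating of each attribute satisfies the principle of analogy, but no causal structure explains the judgments (see the end of Appendix B).

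## APPENDIX A. PROOFS FOR SECTION 3

Assume exchangeability. Write $\mathbf 1=(1,\dots,1)$ and $\rho_{jk}=\log(p_j/p_k)$. By the symmetry of $H$,

$$\rho_{jk}(n+e_x)-\rho_{jk}(n)=H_{xj}(n)-H_{xk}(n). \tag{A.1}$$

We say that $x$ *favors* $j$ over $k$ if $(x;j,k)$ is respected. Then $\rho_{jk}$ is strictly increasing in $n_x$. Inequalities between relevances are meant for all $n$.

LEMMA A.1.

(a) For each $\gamma>0$, $\log p_i(n)$ is bounded on $\{n: n_i\ge\gamma N\}$.

(b) If $n\ge\mathbf 1$, then $H_{ij}(n+te_i)\to0$ as $t\to\infty$, for all $j$.

PROOF. (a) By (3.2) and the Cauchy–Schwarz inequality, $p_i$ is nondecreasing in $n_i$. Together with Jensen's inequality this gives

$$p_i(n)^{n_i}\ge \frac{M(n)}{M(n-n_ie_i)}\ge M(n)\ge M(N\mathbf 1)\ge M(\mathbf 1)^N.$$

Since $M(\mathbf 1)>0$, the claim follows.

(b) The probability $p_i(n+te_i)$ is a ratio of successive moments of $\theta_i$ under the measure $\prod_l\theta_l^{n_l}d\mu$. It therefore tends to the essential supremum of $\theta_i$ under that measure. All these measures with $n\ge\mathbf 1$ have the same null sets, so $n$ and $n+e_j$ give the same limit. □

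Fix $j\ne k$. For $B\subset D\setminus\{j,k\}$ and an integer $t\geq1$, let $\xi_B=\sum_{y\in B}\xi_ye_y$, where the $\xi_y$ are independent and uniform on $\{t,\dots,2t-1\}$. Put

$$V_t(B)=\mathbb E\,\rho_{jk}(\mathbf 1+\xi_B).$$

We say that $B$ *brackets* $x\notin B\cup\{j,k\}$ if $B\cup\{x\}$ has two-element subsets $\{y,y'\}$ and $\{z,z'\}$ with

$$H_{yy'}\ge H_{xj}\ge H_{zz'}\quad\text{and}\quad H_{yy'}\ge H_{xk}\ge H_{zz'}.$$

LEMMA A.2. If $B$ brackets $x$, then $V_t(B\cup\{x\})-V_t(B)$ is bounded in $t$. Under Reichenbach's axiom it tends to $0$.

PROOF. By (A.1), its absolute value is at most $\Sigma_{yy'}-\Sigma_{zz'}$, where

$$\Sigma_{yy'}=\mathbb E\sum_{r=0}^{\xi_x-1}H_{yy'}(\mathbf 1+\xi_B+re_x).$$

By symmetry we may assume $y\in B$. At all points involved, $n_y\ge t$ and $N\le3t|D|$. By Lemma A.1(a), $|\log p_y|\le L$ there, with $L$ independent of $t$.

If $y'=x$, the sum over $r$ telescopes and $|\Sigma_{yy'}|\le2L$. If $y'\in B$, then for each $r$ the average over $\xi_{y'}$ telescopes to at most $2L/t$ in absolute value. There are fewer than $2t$ values of $r$, so $|\Sigma_{yy'}|\le4L$. The same reasoning applies to $\Sigma_{zz'}$.

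Under Reichenbach's axiom, replace $\log p_y$ by $\log p_y-\log(n_y/N)$, and likewise for $z$. This adds $\log((N+1)/N)$ to both $H_{yy'}$ and $H_{zz'}$, leaving their difference unchanged. Now $L$ can be taken to tend to $0$. □

Suppose that all members of a nonempty set $I$ favor $j$ over $k$, and all members of $I'$ favor $k$ over $j$. A *passage* for $(j,k)$ is a finite sequence of subsets of $D\setminus\{j,k\}$ from $I$ to $I'$, in which successive sets differ by one disease that is bracketed by the smaller set. Given a passage, Lemma A.2 yields

$$\rho_{jk}\Big(\mathbf 1+t\sum_{x\in I}e_x\Big)\le V_t(I)\le V_t(I')+O(1)\le\rho_{jk}(\mathbf 1)+O(1). \tag{A.2}$$

Under Reichenbach's axiom, $O(1)$ becomes $o(1)$. That is impossible, because the left side equals $\rho_{jk}(\mathbf 1)$ at $t=0$ and increases strictly. Thus Reichenbach's axiom excludes passages.

LEMMA A.3. There are no distinct $i,i',j,k,l$ with the following three properties on the quadrant $\{\mathbf 1+ae_i+be_{i'}: a,b\geq0\}$.

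(a) Disease $i$ favors $j$ over $k$ and $k$ over $l$. Disease $i'$ favors $k$ over $j$ and $j$ over $l$.

(b) $\rho_{kj}$ and $\rho_{jl}$ are bounded above.

(c) For each $a$, $H_{ij}-H_{ik}\to0$ as $b\to\infty$. For each $b$, $H_{i'k}-H_{i'j}\to0$ as $a\to\infty$.

PROOF. Regard the log odds as functions of $(a,b)$. Both $\rho_{jl}$ and $\rho_{kl}=\rho_{kj}+\rho_{jl}$ are bounded above, and increasing in $a$ and in $b$. For each of them, both iterated limits equal the supremum. Hence their difference $\rho=\rho_{jk}$ satisfies

$$\lim_a\lim_b\rho(a,b)=\lim_b\lim_a\rho(a,b).$$

By (c) and (A.1), $\lim_b\rho(a,b)$ does not depend on $a$. The left side therefore equals $\lim_b\rho(0,b)<\rho(0,0)$. Similarly, the right side equals $\lim_a\rho(a,0)>\rho(0,0)$. This is a contradiction. □

PROOF OF THEOREM 3.1(a). The principle of analogy gives

$$H_{5,6}>H_{3,5}>H_{0,3},\qquad H_{5,6}>H_{6,8}>H_{8,11}>H_{11,15}.$$

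It also gives $H_{xy}\ge H_{x'y'}$ if $x'\le x<y\le y'$. Hence $H_{5,6}\ge H_{xy}\ge H_{0,15}$ for all distinct $x,y$ among the seven diseases.

We apply Lemma A.3 with $(i,i',j,k,l)=(5,6,3,8,11)$. Property (a) is immediate. Next, $H_{5,8}>H_{0,5}>H_{0,6}$ and $H_{3,6}>H_{6,15}>H_{5,15}$, so that

$$0<H_{5,3}-H_{5,8}\le H_{5,6}-H_{0,6},\qquad 0<H_{6,8}-H_{6,3}\le H_{5,6}-H_{5,15}.$$

Lemma A.1(b) now gives property (c).

For property (b) we exhibit two passages. The first, for $(8,3)$, leads from $\{6,15\}$ to $\{0,5\}$.

| Step | Upper bracket | Lower bracket |
|---|---|---|
| add 5 | $H_{5,6}$ | $H_{5,15}$ |
| add 0, then delete 15 | $H_{5,6}$ | $H_{0,15}$ |
| delete 6 | $H_{5,6}$ | $H_{0,6}$ |

The second, for $(3,11)$, leads from $\{0,5,6\}$ to $\{8,15\}$.

| Step | Upper bracket | Lower bracket |
|---|---|---|
| add 15, add 8, then delete 0 | $H_{5,6}$ | $H_{0,15}$ |
| delete 5 | $H_{5,6}$ | $H_{5,15}$ |
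| delete 6 | $H_{6,8}$ | $H_{6,15}$ |

The function $\rho_{8,3}$ decreases in $n_5$ and increases in $n_6$ and $n_{15}$. The function $\rho_{3,11}$ increases in $n_0,n_5,n_6$. By (A.2), both are bounded above on the quadrant. This contradicts Lemma A.3. □

PROOF OF THEOREM 3.1(b). Fixing the remaining attributes, we work in a subcube of dimension 5 or 7. Let $\bar x$ be the vertex opposite to $x$ in that subcube.

Let $\delta(j,k)$ be odd. Suppose that $Z$ is a nonempty set of vertices that is connected through edges and closed under $x\mapsto\bar x$, and that all its members have distance at least 2 from $j$ and from $k$. Then $Z$ splits into the set $I$ of vertices closer to $j$ and the set $I'$ of vertices closer to $k$. Taking opposites interchanges $I$ and $I'$.

We can enlarge $I$ to $Z$ by repeatedly adding a vertex $x$ adjacent to some $y$ already present. Each such $x$ is bracketed, by $H_{xy}$ and $H_{x\bar x}$, because $\bar x\in I$. We can enlarge $I'$ to $Z$ in the same way. Thus there is a passage from $I$ through $Z$ to $I'$.

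In dimension 5, take $j=00000$ and $k=11111$, and let $Z$ consist of the words with two or three ones. The resulting passage contradicts Reichenbach's axiom.

In dimension 7, take

$$i=0000000,\quad i'=1000000,\quad j=0010100,\quad k=1010100,\quad l=\bar j.$$

The distances to $j,k,l$ are $2,3,5$ from $i$ and $3,2,4$ from $i'$. This gives property (a) of Lemma A.3.

Let $Z$ be the cycle formed by the words $1^r0^{7-r}$ and their opposites. For $r=0,\dots,7$, the distances to $j$ are $2,3,4,3,4,3,4,5$, and those to $k$ are $3,2,3,2,3,2,3,4$. Hence all distances from $Z$ to $j,k,l$ lie between 2 and 5. Because $\delta(k,j)=1$ and $\delta(j,l)=7$, we obtain passages for $(k,j)$ and $(j,l)$. Since $i,i'\in Z$, Eq. A.2 and monotonicity give property (b).

Finally,

$$H_{ii'}>H_{ij}>H_{ik}>H_{i\,\overline{i'}}>H_{i'\,\overline{i'}},\qquad H_{ii'}>H_{i'k}>H_{i'j}>H_{i'\,\overline{i}}>H_{i\,\overline{i}}.$$

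Lemma A.1(b) gives property (c), and Lemma A.3 is contradicted. □

PROOF OF OBSERVATION 3.2. Attach a sign $\sigma_u=\pm1$ to each of the four vertices $u$ with an even number of ones. Give $\sigma$ probability proportional to $32-(\sum_u\sigma_u)^2$, and put

$$\theta_u=\frac{4+\sigma_u}{32},\qquad\theta_{\bar u}=\frac{4-\sigma_u}{32}.$$

This prior is invariant under the symmetries of the cube.

The likelihood of any evidence is a product of positive factors $g_u(\sigma_u)$. For $u\neq v$, the posterior of $(\sigma_u,\sigma_v)$ is therefore proportional to $g_u(\sigma_u)g_v(\sigma_v)A(\sigma_u+\sigma_v)$, where $A(x)$ is a weighted average of $32-(x+y)^2$ over $y\in\{-2,0,2\}$.

On $[-2,2]$, the function $A$ is strictly concave with values in $[16,32]$. Hence $1<A(0)^2/(A(-2)A(2))\le4$. Changing $\sigma_u$ from $-1$ to $1$ thus lowers the log odds of $\sigma_v=1$ by at most $\log4$. It lowers the probability by some $\beta$ with $0<\beta\le(\log 4)/4<1/2$, and $\operatorname{Cov}(\sigma_u,\sigma_v)=-\beta\operatorname{Var}(\sigma_u)$.

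Let $V>0$ be the posterior variance of $\theta_i$. For $\delta(i,j)=0,1,2,3$, the posterior covariance of $\theta_i$ and $\theta_j$ is, respectively, equal to $V$, in $(0,V/2)$, in $(-V/2,0)$, and equal to $-V$. The probabilities $p_j(n)$ differ by factors of at most $5/3$, so division by them preserves this order. The first equality in (5.1), which holds for every prior, completes the proof. □

## APPENDIX B. PROOFS FOR SECTION 4

### B.1 Statement (ii) implies Statement (i)

We use only evidence with $n_0=0$. By (4.1), $p_0$ then depends only on $N$. For $i,j\in D$ put

$$r_j=p_j/p_0,\qquad S_{ij}(n)=\log r_j(n+e_i)-\log r_j(n)=H_{ij}(n)-H_{i0}(n).$$

Then $S$ is symmetric, and $S_{ij}\ge0$ for $i\ne j$ by (4.2). A judgment $(i;j,k)\in\mathcal J$ gives $S_{ij}>S_{ik}$.

For fixed $n_j$, the function $r_j$ is nondecreasing in the other counts, and it is bounded by (4.3). For $j\in C\subset D$ it therefore has a finite positive limit $r_j^C$ as the counts outside $C$ tend to infinity. The limit is a function of the counts in $C$. It is a supremum, so the order in which limits are taken is immaterial.

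Define $S^C$ from $r^C$ as above. It is again symmetric, and nonnegative off the diagonal.

*Step 1. For nonempty $C\ne D$, the sum $T^C=\sum_{j\in C}r_j^C$ is an affine function of the total count in $C$.*

The sum $T^D=1/p_0-1$ is a function of the total count. We use downward induction. Take $m\notin C$ and assume that $T^{C\cup\{m\}}=c(N)$ for some function $c$ of the total count. In this step, write $r(n,t)$ for $r^{C\cup\{m\}}$, where $n$ lists the counts in $C$ and $t$ is the count of $m$.

Fix $n$ and $j\in C$, and let $t=N-\sum_{l\in C}n_l$. The numbers

$$\zeta_N=r_j(n,t+1)/r_j(n,t)-1$$

are nonnegative and summable, because $r_j(n,t)$ increases to a finite limit. By symmetry, $r_m(n+e_j,t)=(1+\zeta_N)\,r_m(n,t)$. Therefore

$$c(N+1)-c(N)=\beta_N+\zeta_N\,r_m(n,t),\qquad \beta_N\to T^C(n+e_j)-T^C(n), \tag{B.1}$$

where $\beta_N=\sum_{l\in C}\big(r_l(n+e_j,t)-r_l(n,t)\big)$.

As $0<r_m(n,t)\le c(N)$, we have $c(N+1)\le(1+\zeta_N)c(N)+O(1)$. It follows that $c(N)=O(N)$.

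Now compare (B.1) with the same equation for another choice $(n',j')$. We get $|\beta_N-\beta_N'|\le c(N)(\zeta_N+\zeta'_N)$. The right side has lower limit $0$, because $c(N)=O(N)$ and $\zeta_N+\zeta_N'$ is summable. Hence all increments of $T^C$ are equal.

*Step 2. Links.* Let $C\ne D$. Call $i,k\in C$ *linked in $C$* if $i=k$ or $S^C_{ik}(0)>0$.

Suppose that $i\ne k$ and $S^C_{ik}(n)=0$. Omit the superscript $C$, and evaluate at $n$ unless indicated otherwise. By the symmetry of $S$, the mixed second difference of $\log r_l$ in directions $i,k$ equals $S_{ik}(n+e_l)-S_{ik}(n)$. So

$$r_l(n+e_i+e_k)=r_l\exp\big(S_{il}+S_{kl}+S_{ik}(n+e_l)\big).$$

By Step 1, the mixed second difference of $T^C$ vanishes. This reads

$$0=\sum_{l\in C}r_l\Big[(e^{S_{il}}-1)(e^{S_{kl}}-1)+e^{S_{il}+S_{kl}}\big(e^{S_{ik}(n+e_l)}-1\big)\Big].$$

The first product is zero for $l=i,k$, and all other terms are nonnegative. Hence all terms vanish.

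The second terms show, by induction on $n$, that $S^C_{ik}\equiv0$ if $i$ and $k$ are not linked. The first terms show that no $l$ is then linked to both. Thus being linked in $C$ is an equivalence relation.

*Step 3. Causes.* Call a nonempty set $C$ *connected* if $C=D$ or if all its members are linked in $C$. We need three facts.

1. *The union of two intersecting connected sets is connected.* If $C\subset C'\ne D$ and $i,k\in C$, then $S^{C'}_{ik}\equiv0$ implies $S^C_{ik}\equiv0$. So links in $C$ persist in $C'$, and transitivity applies.

2. *Each equivalence class $A$ of a set $C\ne D$ is connected.* For $j\in A$, the function $r_j^C$ does not depend on the counts in $C\setminus A$. Hence $r_j^A=r_j^C$.

3. *If $(i;j,k)\in\mathcal J$, then every connected $C$ that contains $i$ and $k$ contains $j$.* Otherwise $S_{ij}(n)=\log r_i(n+e_j)-\log r_i(n)$ tends to $0$ as the counts outside $C$ grow. This contradicts $S_{ij}>S_{ik}$ and $S^C_{ik}(0)>0$.

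Let the causes be the nonempty intersections of connected sets. If two causes $\bigcap_aA_a$ and $\bigcap_bB_b$ intersect, then their union $\bigcap_{a,b}(A_a\cup B_b)$ is a cause by Fact 1. The family thus has the required closure properties.

The cause $C(i,j)$ is the intersection of all connected sets containing $i$ and $j$. By Fact 3, $C(i,j)\subset C(i,k)$ for each $(i;j,k)\in\mathcal J$.

*Step 4. Strengths.* For $i\ne j$, put $g(i,j)=\lim_t r_j(te_i)/r_j(0)$.

Suppose that $C(i,j)=C(m,j)$ for distinct $i,j,m$. Every connected set containing $i$ and $j$ contains $m$. By Fact 2, $i$ and $j$ are not linked in $D\setminus\{m\}$, so $r_j^{D\setminus\{m\}}$ does not depend on $n_i$. Therefore

$$\lim_t r_j(te_m)=\sup_{t,t'}r_j(te_m+t'e_i).$$

The same holds with $i$ and $m$ interchanged, so $g(i,j)=g(m,j)$.

We can thus define $w_j^C=g(i,j)$ whenever $C=C(i,j)$. The remaining strengths $w_j^C$, $j\in C$, are set equal to 1. For $(i;j,k)\in\mathcal J$,

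$$\log g(i,j)=\sum_{t\ge0}S_{ij}(te_i)>\sum_{t\ge0}S_{ik}(te_i)=\log g(i,k).$$

Together with Step 3, this proves (4.4). □

### B.2 Statement (i) implies Statement (ii)

Take the prior (4.5), with $0<\eta<1$ and $\alpha\geq\sum_C\varepsilon_C+7$. Put

$$a_l=\alpha+n_l,\qquad b_C=\sum_lw_l^Ca_l,\qquad \lambda=(|D|+1)\alpha-\sum_C\varepsilon_C.$$

Below, $K$ denotes constants that depend only on the causal structure and on $\eta$. Terms $o(1)$ vanish as $\alpha\to\infty$, uniformly in $n$.

*Step 1. A latent variable for each cause.* We use the standard gamma representation. Let $X$ have density proportional to

$$\prod_lX_l^{a_l-1}e^{-X_l}\prod_C\Big(\sum_lw_l^CX_l\Big)^{-\varepsilon_C}.$$

By homogeneity, $X/\sum_lX_l$ has the posterior distribution of $\theta$. It is independent of $\sum_lX_l$, which is gamma distributed with shape $\lambda+N$.

Substitute $y^{-\varepsilon}=\int_0^\infty u^{\varepsilon-1}e^{-uy}du/\Gamma(\varepsilon)$ for each cause, and put

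$$z_l=\sum_Cw_l^Cu_C,\qquad Y_l=1/(1+z_l).$$

Then $u$ has density proportional to $\prod_Cu_C^{\varepsilon_C-1}\prod_lY_l^{a_l}$. Given $u$, the $X_l$ are independent gamma variables with shapes $a_l$ and means $a_lY_l$. Hence, for $i\ne j$,

$$p_i(n)=\frac{a_i\,\mathbb EY_i}{\lambda+N},\qquad e^{H_{ij}}=\frac{\lambda+N}{\lambda+N+1}\,(1+Q_{ij}),\qquad Q_{ij}=\frac{\operatorname{Cov}(Y_i,Y_j)}{\mathbb EY_i\,\mathbb EY_j}. \tag{B.2}$$

Since $Y_0=1$, we obtain (4.1) and $Q_{i0}=0$. Since $p_j/p_0\le a_j/a_0$, we obtain (4.3). It remains to prove that $Q_{ij}\ge0$ for distinct $i,j\in D$, and that $Q_{ij}>Q_{ik}$ for $(i;j,k)\in\mathcal J$.

*Step 2. Moments.* Put $v_C=b_Cu_C$ and $|v|=\sum_Cv_C=\sum_la_lz_l$. Because $a_l\ge\alpha$, Bernoulli's inequality gives

$$e^{-|v|}\le\prod_lY_l^{a_l}\le(1+|v|/\alpha)^{-\alpha}. \tag{B.3}$$

These bounds involve neither $n$ nor the strengths, and the upper bound decreases to the lower one as $\alpha\to\infty$. Hence the moments of $v$ up to order six are bounded by $K$. By dominated convergence, they tend uniformly to those of independent gamma variables with shapes $\varepsilon_C$. In particular,

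$$\operatorname{Cov}(v_C,v_{C'})=\varepsilon_C1_{C=C'}+o(1),\qquad 1-K/a_l\le\mathbb EY_l\le1. \tag{B.4}$$

The second estimate uses $1-Y_l\le z_l\le|v|/a_l$.

*Step 3. The covariance estimate.* Fix distinct $i,j\in D$. Choose $m\in C(i,j)$ with $a_m$ maximal, and put $A=A_{ij}=a_m$. We claim that

$$Q_{ij}=\sum_C\frac{\varepsilon_Cw_i^Cw_j^C}{b_C^2}+\frac{o(1)}{A^2}. \tag{B.5}$$

Let $\mathcal B$ consist of the causes containing $m$. It includes all causes that contain both $i$ and $j$. Put $\tau=\sum_{C\in\mathcal B}u_C$. As $b_C\ge A/K$ for $C\in\mathcal B$, we have $\|\tau\|_6\le K/A$. Write $z_l=z_l'+z_l''$, where $z_l'$ collects the terms from $\mathcal B$.

Group the causes outside $\mathcal B$ into components, joining two causes if they intersect. The union of a component is a cause that omits $m$, so it cannot contain both $i$ and $j$. Given $u_{\mathcal B}$, the density factorizes over the components. Hence $Y_i$ and $Y_j$ are conditionally independent, and

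$$\operatorname{Cov}(Y_i,Y_j)=\operatorname{Cov}(\phi_i,\phi_j),\qquad\phi_i=\mathbb E(Y_i\mid u_{\mathcal B}).$$

Given $u_{\mathcal B}$, the other $u_C$ have a density of the same form as before, with strengths $w_l^C/(1+z_l')$. The bounds (B.3) apply to it and give

$$\mathbb E\big((z_l'')^2\mid u_{\mathcal B}\big)\le K(1+\tau)^2/a_l^2.$$

Since $|Y_l-1/(1+z_l')|\le z_l''$, the conditional standard deviation of $Y_l$ is at most $K(1+\tau)/a_l$.

For $C\in\mathcal B$, differentiation under the integral gives

$$\frac{\partial\phi_i}{\partial u_C}=-w_i^C\,\mathbb E(Y_i^2\mid u_{\mathcal B})-\sum_la_lw_l^C\operatorname{Cov}(Y_i,Y_l\mid u_{\mathcal B}).$$

We have $0\le1-Y_i^2\le2z_i$. By this and the Cauchy–Schwarz inequality, the derivative differs from $-w_i^C$ by at most $K\big(\tau+(1+\tau)^2/\alpha\big)$. Integrating along the segment from $0$ to $u_{\mathcal B}$, we obtain

$$\phi_i=\phi_i(0)-z_i'+R_i,\qquad|R_i|\le K\tau\big(\tau+(1+\tau)^2/\alpha\big).$$

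As $A\ge\alpha$, we have $\|R_i\|_2\le K/(\alpha A)$ and $\|z_i'\|_2\le K/A$. The same holds for $j$. Thus

$$\operatorname{Cov}(Y_i,Y_j)=\operatorname{Cov}(z_i',z_j')+o(1)/A^2.$$

Substituting $u_C=v_C/b_C$ and using (B.4) proves (B.5).

*Step 4. Choice of the parameters.* Let $F=C(i,j)$. The term of $F$ in (B.5) is at least $1/(KA^2)$, and the other terms in the sum are nonnegative. Hence $Q_{ij}>0$ for all $n$ if $\alpha$ is large. This gives (4.2).

Now let $(i;j,k)\in\mathcal J$. By (4.4), $F\subset C(i,k)$ and $w_j^F>w_k^F$. (If the inclusion is strict, then $k\notin F$ and $w_k^F=0$.) Every cause that contributes to (B.5) for $Q_{ij}$ or $Q_{ik}$ contains $F$, and $A_{ik}\ge A$.

Each such cause other than $F$ has $\varepsilon_C\le\eta^{|F|+1}$ and $b_C\ge w_m^CA$. Also, $b_F\le A\sum_lw_l^F$. Therefore

$$A^2(Q_{ij}-Q_{ik})\ge\eta^{|F|}(k_1-k_2\eta)+o(1),$$

where $k_1,k_2>0$ depend only on the causal structure. There are finitely many judgments. Taking $\eta$ small and then $\alpha$ large makes the right side positive for all of them and for all $n$. This proves (ii).

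We finally verify the claims following the theorem. By (B.2) and (B.4), Eq. 4.6 holds with $\lambda\pi_i=\alpha-a_i(1-\mathbb EY_i)\in[\alpha-K,\alpha]$. For $j=i$, the factor $1+Q_{ij}$ in (B.2) is replaced by $\mathbb EX_i^2/(\mathbb EX_i)^2\ge1+1/a_i$. For $j\ne i$ we have $Q_{ij}\le K/a_i^2$. Hence $H_{ii}>H_{ij}$ for large $\alpha$. □

### B.3 Complete judgments, and two attributes

PROOF OF COROLLARY 4.2. If two clusters $K,K'$ had members $i\in K\cap K'$, $j\in K\setminus K'$, and $k\in K'\setminus K$, then $i$ would rank each of $j,k$ above the other. So clusters are nested or disjoint.

Assume (iii). Take the clusters as causes, with strengths decreasing along the given orderings. If $(i;j,k)\in\mathcal J$, then each cluster containing $i$ and $k$ contains $j$. Hence (4.4) holds.

Conversely, assume (i). By (4.4), a cause containing $i$ and $k$ contains every $j$ that $i$ ranks above $k$. So every cause is a cluster. Given a cluster $K$, let $C$ be the smallest cause containing it. Order $K$ by decreasing $w^C$, breaking ties arbitrarily. If $K$ is the smallest cluster containing $\{i,j\}$, then $C(i,j)=C$. Now (4.4) gives (iii). □

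For the example in Section 5, number the vertices of the square cyclically as $1,2,3,4$. By (4.4), a cause containing two opposite vertices equals $D$. Hence no cause has three members, and two adjacent edges cannot both be causes. Some two opposite edges, say $\{1,4\}$ and $\{2,3\}$, are then not causes. The judgments $(1;4,3)$ and $(2;3,4)$ require $w_4^D>w_3^D>w_4^D$, which is impossible.

## References

Apresjan, Jurij D. (1966), "An Algorithm for Constructing Clusters from a Distance Matrix," *Mashinnyi Perevod i Prikladnaja Lingvistika* 9, 3–18.

Carnap, Rudolf (1952), *The Continuum of Inductive Methods*. University of Chicago Press, Chicago.

Carnap, Rudolf (1980), "A Basic System of Inductive Logic, Part II." In Richard C. Jeffrey (Ed.), *Studies in Inductive Logic and Probability*, Vol. II, 7–155, University of California Press, Berkeley.

de Finetti, Bruno (1937), "La Prévision: Ses Lois Logiques, ses Sources Subjectives," *Annales de l'Institut Henri Poincaré* 7, 1–68.

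Dennis, Samuel Y. (1991), "On the Hyper-Dirichlet Type 1 and Hyper-Liouville Distributions," *Communications in Statistics: Theory and Methods* 20, 4069–4081.

di Maio, Maria Concetta (1995), "Predictive Probability and Analogy by Similarity in Inductive Logic," *Erkenntnis* 43, 369–394.

Dickey, James M. (1983), "Multiple Hypergeometric Functions: Probabilistic Interpretations and Statistical Uses," *Journal of the American Statistical Association* 78, 628–637.

Festa, Roberto (1997), "Analogy and Exchangeability in Predictive Inferences," *Erkenntnis* 45, 229–252.

Hill, Alexandra & Jeff B. Paris (2013), "An Analogy Principle in Inductive Logic," *Annals of Pure and Applied Logic* 164, 1293–1321.

Huttegger, Simon M. (2019), "Analogical Predictive Probabilities," *Mind* 128, 1–37.

Maher, Patrick (2001), "Probabilities for Multiple Properties: The Models of Hesse and Carnap and Kemeny," *Erkenntnis* 55, 183–216.

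Niiniluoto, Ilkka (1981), "Analogy and Inductive Logic," *Erkenntnis* 16, 1–34.

Skyrms, Brian (1993), "Analogy by Similarity in Hyper-Carnapian Inductive Logic." In John Earman et al. (Eds.), *Philosophical Problems of the Internal and External Worlds*, 273–282, University of Pittsburgh Press, Pittsburgh.

Spohn, Wolfgang (1981), "Analogy and Inductive Logic: A Note on Niiniluoto," *Erkenntnis* 16, 35–52.

Wakker, Peter P. (2002), "Decision-Principles to Justify Carnap's Updating Method and to Suggest Corrections of Probability Judgments," *Proceedings of the Eighteenth Conference on Uncertainty in Artificial Intelligence*, 544–551.

Zabell, Sandy L. (1982), "W.E. Johnson's 'Sufficientness' Postulate," *The Annals of Statistics* 10, 1091–1099.
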